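# Local Search Is Piecewise Global for Tame and Generic Smooth Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider any number of objectives on a compact semialgebraic domain of any dimension. We prove that, for an open and dense set of smooth vector functions, the domain is a finite union of compact sets with the following property: any two points of the same set are joined, within the domain, by a path along which every objective is monotone. The same holds without genericity for every continuous function definable in an o-minimal structure, in particular for every analytic function. Between points of one set, dominance is therefore always realized by local improvement. For the open and dense set we also prove that the relation of accessibility by improving paths, and the basin of the weak Pareto optima, are triangulable and stable up to small homeomorphisms. Searches with small steps approximate this relation at a Hölder rate.

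**Keywords** Multiobjective optimization · global optimization · local search · stability of mappings · o-minimal structures

**Mathematics Subject Classification** 90C26 · 90C29 · 58K25 · 03C64

## 1 Introduction

Stephens and Baritompa [17] showed that, on a sufficiently rich class of functions, an algorithm using local information can guarantee global optimality only by sampling densely. Lovison [10] extended this result to several objectives, within the global analysis framework of Smale [16]. It remains to understand how far local search is from global search on a given, typical problem.

For one generic objective on a compact manifold the difference is finite. There are finitely many critical values, and a finite graph records which points can be reached from which by ascent. For several objectives the local optima form continua, which may dominate one another in complicated ways. Topological stability of the mapping does not settle the matter, because homeomorphisms of the objective space need not preserve dominance.

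The classical generic results concern conditions imposed at a single point. De Melo stratified the Pareto critical set [12] and proved θ-stability for at most three objectives [13]. The corresponding theory for local optima is presented in [11]. These results do not describe where improving paths lead.

We show that the difference is finite in every dimension and for any number of objectives. The domain has a finite *monotone cover*: two points of the same set are joined by a path along which all objectives are monotone, as happens along segments in a linear problem. We prove this for all continuous tame functions on compact domains (Theorem 4), and for an open and dense set of smooth functions on any compact semialgebraic domain (Theorem 10). In the second case we also obtain the topological stability of the accessibility relation. A monotone cover bounds the number of escapes that an exhaustive local search can need (Proposition 12).

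The closest geometric results known to us are of two kinds. Kurdyka [6] and Kurdyka and Orro [7] decompose subanalytic sets into pieces whose points are joined by paths of controlled length, up to a factor $1+\varepsilon$ in [7]. Monotonicity amounts to the factor exactly $1$ in the 1-norm. Basu, Gabrielov and Vorobjov [1,2] introduced monotone cells and decomposed definable sets of dimension at most two into such cells, leaving the general case open. In those works the paths stay inside the pieces, whereas ours are only required to stay in the domain. To pass to smooth functions we use the o-minimality of generic functions, due to Grigoriev [5] and Le Gal [8].

## 2 Notations, definitions and basic results

### 2.1 Improving paths

- $W\subset\mathbb R^\ell$ is nonempty and compact, and $f:W\to\mathbb R^m$ is continuous. All objectives are maximized. Inequalities between vectors are coordinatewise.
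- The point $y$ *dominates* $x$ if $f(x)\le f(y)$ and $f(x)\ne f(y)$. A *global Pareto optimum* is a nondominated point. A *weak Pareto optimum* is a point that no other point strictly improves in all objectives.
- Paths are continuous. A path in $W$ is *improving* if every $f_i$ is nondecreasing along it. This is the nonstrict counterpart of Smale's admissible curves.
- The *accessibility relation* $R_f\subset W\times W$ consists of the pairs $(x,y)$ such that an improving path leads from $x$ to $y$.
- The *basin* $B_f\subset W$ is the set of points from which some weak Pareto optimum is accessible.
- $R_f^\delta$ consists of the pairs $(x,y)$ for which there is a finite sequence $x=z_0,\dots,z_k=y$ in $W$ with $|z_{j+1}-z_j|\le\delta$ and $f(z_j)\le f(z_{j+1})$. Clearly $R_f\subset R_f^\delta$ for $\delta>0$.
- $d_{\mathscr H}$ is the Hausdorff distance.

### 2.2 Monotone covers

**DEFINITION 1** A path in $W$ is *$f$-monotone* if each of the functions $x_1,\dots,x_\ell,f_1,\dots,f_m$ is either nondecreasing or nonincreasing along it. A *monotone cover* for $f$ is a cover of $W$ by nonempty compact subsets $A_1,\dots,A_N$ such that any two points of the same $A_j$ are joined by an $f$-monotone path in $W$.

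**PROPOSITION 2** *Let $A_1,\dots,A_N$ be a monotone cover. Then $(x,y)\in R_f$ if and only if there are points $x=z_0,\dots,z_N=y$ with $f(z_0)\le\dots\le f(z_N)$ such that any two consecutive points lie in a common $A_j$. In particular, $R_f$ is compact.*

*Proof* Given such points, the monotone paths between them are improving.

Conversely, let $\gamma:[0,1]\to W$ be improving. Choose $A_{j_1}\ni\gamma(0)$, and let $t_1$ be the last time at which $\gamma$ lies in $A_{j_1}$. If $t_1<1$, some $A_{j_2}$ contains $\gamma(t)$ for a sequence $t\downarrow t_1$, and hence contains $\gamma(t_1)$. Let $t_2>t_1$ be the last time in $A_{j_2}$, and continue. The indices are distinct, so time $1$ is reached in at most $N$ steps. Repeat the last point if necessary. □

**LEMMA 3** *Let $f^k\to f$ uniformly on $W$, $a^k\to a$ and $b^k\to b$. If $a^k$ and $b^k$ are joined by an $f^k$-monotone path for every $k$, then $a$ and $b$ are joined by an $f$-monotone path.*

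*Proof* In the 1-norm the $k$th path has length $\|b^k-a^k\|_1$. Parametrized on $[0,1]$ proportionally to length, the paths are uniformly Lipschitz. Take a uniformly convergent subsequence on which the directions of monotonicity are constant. □

### 2.3 Tame problems

*Definable*, or *tame*, means definable with parameters in an o-minimal expansion of the real field. Semialgebraic functions are tame, as are functions analytic near a compact semialgebraic domain. We use the following facts from [3,4].

- Definable sets admit $C^1$ cell decompositions compatible with finitely many definable sets and functions. Cells are definably path connected.
- Connected components in a definable family are uniformly definable. The frontier of a nonempty definable set has smaller dimension than the set.
- A definable function of one variable is piecewise $C^1$, with derivative of constant sign on each piece. Curve selection holds.
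- A pair of compact definable sets has a definable triangulation.
- In a *polynomially bounded* structure, continuous definable maps on compact sets are Hölder. If such a function $\Theta\ge0$ has a zero, then $\operatorname{dist}(\cdot,\Theta^{-1}(0))\le C\Theta^{1/C}$ for large $C$ (Łojasiewicz inequality).

### 2.4 Two examples

Smoothness alone does not give a monotone cover. The function $e^{-1/t}\sin(1/t)$ on $[0,1]$ has infinitely many strict local maxima, and no two of them are joined by a monotone path.

It is also essential that the order be given by finitely many objectives. Order $\mathbb R^3$ by the round cone $P=\{u_1\ge0,\ u_3\ge0,\ u_1u_3\ge u_2^2\}$, and take
$$f(t)=\bigl(t,\ t^2/2,\ t^3/3-t^5/5\bigr),\qquad 0\le t\le 1/2 .$$
For $t>0$ we have $\pm f'(t)\notin P$, so every improving path is constant. However, $f(t)-f(0)$ lies in the interior of $P$, since $t^4/12-t^6/5>0$. A sequence decreasing fast enough to $0$ therefore consists of pairwise comparable points, none accessible from another.

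## 3 Tame problems have monotone covers

**THEOREM 4** *Every continuous definable function $f:W\to\mathbb R^m$ on a compact definable set has a monotone cover by definable sets.*

The proof is an induction that requires parameters. A *family* is a definable set $X\subset\mathbb R^p\times\mathbb R^d$, with fibres $X_\lambda\subset\mathbb R^d$. Its *dimension* is the largest dimension of a fibre. Points that are compared or joined always lie in one fibre, and paths and tangent vectors are taken in that fibre. We usually omit $\lambda$.

All partitions are finite and definable. A path is *increasing* if all $d$ coordinates are nondecreasing along it. We put $s(x)=x_1+\dots+x_d$.

**THEOREM 5** *Every family $X$ has a partition such that any two points $a\le b$ of the same piece are joined by a definable increasing path in $X$.*

*Proof of Theorem 4, assuming Theorem 5* Apply Theorem 5 to the graph of $f$ and to its images under all changes of sign of the coordinates. Take a common refinement of the resulting partitions of $W$. Two points of one piece are then joined by an $f$-monotone path. By Lemma 3 the same holds for the closures of the pieces. □

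We shall repeatedly use the following observation. The level sets of a definable function $h$ on $X$ form a family with parameter $(\lambda,c)$. Since $c=h(\lambda,x)$ is determined by the point, a partition of this family is a partition of $X$.

### 3.1 Paths inside boxes

The first lemma is a relative version of the passage from coordinate slices to orthants in [1].

**LEMMA 6** *Every family $X$ has a partition such that any two points $a,b$ of the same piece are joined by a definable path in $X$ whose $i$th coordinate stays between $a_i$ and $b_i$, for every $i$.*

*Proof* We prove the assertion for the first $k$ coordinates, for all families, by induction on $k$. For $k=0$ take a cell decomposition.

For $k>0$, apply the case $k-1$ to the level sets of $x_k$. Then apply it again to each resulting piece $Y$. Let $a,b$ lie in one of the final pieces, say with $a_k\le b_k$. They are joined by a definable path $\gamma$ in $Y$ whose first $k-1$ coordinates satisfy the bounds.

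Let $a'$ be the last point of $\gamma$ with $x_k=a_k$, and let $b'$ be the first point from $a'$ onward with $x_k=b_k$. Between them we have $a_k\le x_k\le b_k$. The points $a,a'$ lie in $Y$ and on the same level. They can therefore be joined in that level, with the first $k-1$ coordinates between those of $a$ and $a'$, hence within the required bounds. The same holds for $b',b$. Concatenate the three paths. □

### 3.2 Regular cells

Cells are taken with the parameters first. The nonempty fibres of a $C^1$ cell $Y$ are connected manifolds of one dimension $n$. Call $Y$ *regular* if the set
$$\{(\operatorname{sign}v_1,\dots,\operatorname{sign}v_d)\ :\ v\in T_xY_\lambda\}$$
does not depend on $(\lambda,x)\in Y$. This set varies definably and takes finitely many values, and an $n$-dimensional subcell is fibrewise open. Hence any partition of a family of dimension at most $n$ can be refined into cells such that those of dimension $n$ are regular.

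A regular cell $Y$ of dimension $n\ge1$ has the following properties.

**(R1)** For every $I\subset\{1,\dots,d\}$, the projection $x\mapsto x_I$ has constant rank. Indeed, the forms $dx_j$, $j\in J$, are independent exactly when all sign patterns occur on $J$. The level sets of $x_I$ are thus submanifolds with tangent spaces $\{v_I=0\}$. Consequently every tangent vector $v\ge0$ is the initial velocity of an increasing path: move in the level set corresponding to $I=\{i:v_i=0\}$.

**(R2)** Each coordinate is either constant on every fibre, or has level sets of dimension $n-1$. In the second case we call it *active*.

**(R3)** If there is no nonzero tangent vector $v\ge0$, all increasing paths in $Y$ are constant. Otherwise such a path, parametrized by $s$, would be Lipschitz and would have such a velocity almost everywhere.

**(R4)** If there is a nonzero tangent vector $v\ge0$, fix a minimal support $J$ of such a vector, with complement $I$. At each point the tangent subspace $\{w_I=0\}$ is a line, since adding a suitable multiple of an independent $w$ to $v$ would reduce the support.

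The components of the level sets of $x_I$ are therefore curves, which we call *edges*. Along an edge the coordinates in $J$ increase strictly and the others are constant. An edge is an open arc and is closed in $Y_\lambda$, so no forward half of it lies in a compact subset of $Y_\lambda$.

### 3.3 The induction

Let $(\mathrm M_n)$ denote Theorem 5 for families of dimension at most $n$. Cell decomposition gives $(\mathrm M_0)$. From now on $n\ge1$, and we assume $(\mathrm M_{n-1})$.

Let $X$ have dimension at most $n$. Decompose it into cells, those of dimension $n$ being regular. Apply $(\mathrm M_{n-1})$ to the level sets of their active coordinates, and refine into cells again. We obtain a *prepared* partition, in which each $n$-dimensional cell $Y$ is regular and satisfies:

**(L)** If $x\le y$ lie in $Y$ and agree in some active coordinate, a definable increasing path in $X$ leads from $x$ to $y$.

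**LEMMA 7** *Assume $(\mathrm M_{n-1})$, and let $X$ have dimension at most $n$. The relation "an increasing path in $X$ leads from $x$ to $y$" is definable, and the path can be chosen definable.*

*Proof* Call a relation *realizable* if it is definable, jointly with $\lambda$, and each of its pairs is joined by a definable increasing path in $X$. Finite unions and compositions of realizable relations are realizable. It suffices to find one that contains the endpoints of all increasing paths. Fix a prepared partition.

*Step 1: paths in one $n$-dimensional cell $Y$.* In case (R3), equality suffices. Suppose then that $Y$ has edges.

The fibres of $Y$ are definably homeomorphic to $\mathbb R^n$, uniformly in $\lambda$. Let $\rho$ be the Euclidean norm in these charts. Its sublevel sets are compact, and its level sets have dimension less than $n$. Applying $(\mathrm M_{n-1})$ to the level sets gives pieces $Y_1,\dots,Y_q$.

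Call a pair $x\le y$ in $Y$ a *move* if one of the following holds:

- the two points lie on one edge;
- they agree in an active coordinate;
- they lie in the same $Y_j$ and $\rho(x)=\rho(y)$.

Moves form a reflexive realizable relation.

Let $\gamma$ be an increasing path in $Y$ from $a$ to $b$, and choose $r>\max\rho\circ\gamma$. From a point $x$ of $\gamma$, follow its edge forward to the first point $w$ with $\rho(w)=r$. This point exists by (R4). There are two cases.

If $w\not\le b$, let $c$ be the last point of this arc with $c\le b$. Then $c$ and $b$ agree in an active coordinate, so $x,c,b$ is a sequence of two moves.

If $w\le b$, let $x'$ be the first point of $\gamma$ with $w\le x'$. It comes after $x$. Some coordinate of $\gamma$ reaches the value $w_i$ from below at $x'$, and this coordinate is active. Thus $x,w,x'$ is a sequence of two moves.

Start at $x=a$, and repeat from $x'$ as long as the second case occurs. Each repetition increases $s$ by at least the 1-norm distance between the disjoint compact sets $\gamma([0,1])$ and $\{\rho=r\}$. The process therefore ends, giving a sequence of moves
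$$a,\ w^1,\ x^1,\ w^2,\ x^2,\ \dots,\ w^k,\ x^k,\ c,\ b,\qquad \rho(w^j)=r .$$

We now shorten it. From $w^1$, move directly to the last $w^j$ in the same piece, continue to $w^{j+1}$, and repeat. No piece is used twice, so at most $3q+2$ moves remain. The $(3q+2)$-fold composition of moves is thus a realizable relation $S_Y$ containing the endpoints of all increasing paths in $Y$.

*Step 2: limits.* For a realizable relation $S$, let $S^\sharp$ consist of the pairs $(x,y)\in X_\lambda\times X_\lambda$ that lie in the closure of
$$\{(x',y')\in S_\lambda\ :\ x\le x',\ y'\le y\}.$$
This relation is definable and contains $S$. Curve selection gives a definable curve $(x'(\tau),y'(\tau))$ in the displayed set tending to $(x,y)$ as $\tau\downarrow0$. For small $\tau$ its coordinates are continuous and monotone. The inequalities force $x'(\tau)$ to be nondecreasing in $\tau$ and $y'(\tau)$ to be nonincreasing. We can therefore travel increasingly from $x$ to $x'(\tau)$, then to $y'(\tau)$, then to $y$. Hence $S^\sharp$ is realizable.

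*Step 3: arbitrary paths.* Let $Z\subset X$ be the union of the cells of dimension less than $n$ and of the fibrewise frontiers, within $X$, of the other cells. It has dimension less than $n$. Every connected subset of $X_\lambda\setminus Z_\lambda$ lies in a single $n$-dimensional cell. Let $Z_1,\dots,Z_{q'}$ be the pieces that $(\mathrm M_{n-1})$ gives for $Z$.

Let $S$ be the union of the relations $S_Y$ and of the pairs $x\le y$ lying in a common $Z_j$. It is reflexive and realizable.

Take an increasing path $\gamma$ in $X$ and a time $t$, initially $0$. Put
$$T_j=\{u>t:\gamma(u)\in Z_j\},\qquad t'=\inf\bigcup\nolimits_j T_j,$$
with $t'=1$ if all $T_j$ are empty. On $(t,t')$ the path lies in one $n$-dimensional cell, so $(\gamma(t),\gamma(t'))\in S^\sharp$.

If all $T_j$ are empty, we are done. Otherwise choose a nonempty $T_j$ with $\inf T_j=t'$. Then $(\gamma(t'),\gamma(\sup T_j))\in S^\sharp$. Restart from $t=\sup T_j$, after which the index $j$ cannot occur again. The endpoints of $\gamma$ are thus related by the $(2q'+1)$-fold composition of $S^\sharp$. □

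Lemma 7 only simplifies paths that already exist. To produce a path from a mere inequality we need a comparison principle.

**LEMMA 8** *Assume $(\mathrm M_{n-1})$. Let $Y$ be a regular cell of dimension $n$, and let $E:Y\to\mathbb R$ be definable and nonincreasing along increasing paths in $Y$. Then $Y$ has a partition such that $E(b)\le E(a)$ whenever $a\le b$ lie in the same piece.*

*Proof* Decompose $Y$ into cells on which $E$ is $C^1$. Cells of dimension less than $n$, here and after refinement, are handled by $(\mathrm M_{n-1})$.

On a cell of dimension $n$, (R1) gives $dE(v)\le0$ for every tangent vector $v\ge0$. By Farkas' lemma, at each point there are a set $I$, possibly empty, and numbers $c_i>0$ such that
$$dE=-\sum_{i\in I}c_i\,dx_i\quad\text{on the tangent space.}\tag{1}$$
Refine so that a single $I$ works throughout each $n$-dimensional cell $D$. Apply Lemma 6 to the graph of $E$ over $D$.

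Suppose that $a\le b$ lie in one resulting piece and $E(b)>E(a)$. There is a definable path $\gamma$ in $D$ from $a$ to $b$ with
$$\gamma(t)\ge a,\qquad E(\gamma(t))\ge E(a).\tag{2}$$
Let $[0,t_0]$ be the largest initial interval on which $\gamma_I=a_I$. By (1), $E\circ\gamma$ is constant there, so $t_0<1$.

Immediately after $t_0$, the path is $C^1$ and each $\gamma_i'$ has constant sign. By (2) we have $\gamma_I'\ge0$ there, and by maximality $\gamma_I'\neq0$. Then (1) makes $E\circ\gamma$ fall below $E(a)$, contradicting (2). □

*Proof of Theorem 5* We deduce $(\mathrm M_n)$ from $(\mathrm M_{n-1})$. Applying $t\mapsto t/(1+|t|)$ to each coordinate, we may assume that the fibres are bounded. Take a prepared partition. Only its $n$-dimensional cells $Y$ need attention.

On such a cell define
$$E(x)=\sup\{s(y):\text{ an increasing path in $Y$ leads from $x$ to $y$}\}.$$
This function is definable by Lemma 7, applied to $Y$, and it is nonincreasing along increasing paths in $Y$. Take the partition of Lemma 8, and let $a\le b$ lie in one piece. Then $E(a)\ge E(b)$.

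In case (R3) we have $E=s$. Hence $s(a)\ge s(b)$, and $a=b$.

Otherwise an edge passes through $b$, so
$$E(a)\ge E(b)>s(b).$$
Some increasing path in $Y$ therefore leads from $a$ to a point $y\not\le b$. Let $c$ be its last point with $c\le b$. Then $c$ and $b$ agree in an active coordinate. Lemma 7 gives a definable increasing path from $a$ to $c$, and (L) continues it to $b$. □

For polyhedral norms, the chain approximation to the inner distance used in [7] now becomes exact.

**COROLLARY 9** *Let $W$ be compact and definable, and measure lengths with a polyhedral norm. Then $W$ is a finite union of compact definable sets on each of which the inner distance of $W$ equals $\|a-b\|$. The inner distance is definable on every connected component of $W$.*

*Proof* Write $\|v\|=\max_jp_j(v)$ with $p_j$ linear, and apply Theorem 4 to the objectives $p_j-p_k$. If $j$ maximizes $p_j(b-a)$, it also maximizes $p_j$ on every increment of a monotone path from $a$ to $b$. That path has length $\|b-a\|$.

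By the last-visit argument of Proposition 2, the inner distance is the minimum of $\sum_k\|z_k-z_{k-1}\|$ over chains of $N$ links, each lying in one set of the cover. This minimum is definable. □

## 4 Generic smooth problems have monotone covers

Let $W$ now be compact and semialgebraic. We denote by $C^\infty(W,\mathbb R^m)$ the space of restrictions of smooth maps on $\mathbb R^\ell$. It carries the quotient of the topology of uniform convergence of all derivatives on compact sets. For a box, a simplex or a closed smooth submanifold this is the usual $C^\infty$ topology. Every closed smooth manifold is included, up to diffeomorphism, by Nash's theorem [14].

**THEOREM 10** *For every compact semialgebraic $W$ and every $m\ge1$, there is an open and dense set $\mathscr G\subset C^\infty(W,\mathbb R^m)$ with the following property. Each $f\in\mathscr G$ has a neighborhood $\mathscr U$ and constants $N,C$ such that:*

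*(a) every $g\in\mathscr U$ has a monotone cover with $N$ sets;*

*(b) for $g\in\mathscr U$, the pairs $(W\times W,R_g)$ and $(W,B_g)$ are homeomorphic to pairs of finite simplicial complexes;*

*(c) for every $\varepsilon>0$ and all $g$ close enough to $f$, there are homeomorphisms of $W\times W$ and of $W$, moving points by less than $\varepsilon$, which carry $R_f$ onto $R_g$ and $B_f$ onto $B_g$ respectively;*

*(d) $d_{\mathscr H}(R_g^\delta,R_g)\le C(N\delta)^{1/C}$ for all $g\in\mathscr U$ and $\delta>0$.*

### 4.1 A residual set of tame functions

The o-minimality of generic smooth functions is due to Grigoriev [5] and Le Gal [8]. We include the version that we need, in several variables and with polynomial bounds. The proof follows Le Gal's transcendence method.

Consider the following operations on smooth germs at points of Euclidean spaces: composition, partial differentiation, taking implicit functions, and the difference quotient
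$$u\longmapsto\frac{u(x)-u(x)|_{x_i=b_i}}{x_i-b_i}$$
at the base point $b$. We use this form of a theorem of Rolin, Speissegger and Wilkie [15, Section 5].

> Let $\mathscr A$ be a class of smooth germs that contains the polynomial germs and is closed under these operations. Suppose that each germ in $\mathscr A$ has a representative all of whose germs lie in $\mathscr A$, and that a germ in $\mathscr A$ with zero Taylor series is zero. Then the restrictions to compact boxes of the functions whose germs all lie in $\mathscr A$ generate a polynomially bounded o-minimal structure.

The division axiom of [15] follows from these hypotheses. If the series of $u$ is divisible by $x_i-b_i$, then $u|_{x_i=b_i}$ has zero series and hence vanishes.

**PROPOSITION 11** *For a residual set of $f\in C^\infty(\mathbb R^\ell,\mathbb R^m)$, the restriction $f|_W$ is definable in a polynomially bounded o-minimal structure.*

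*Proof* *The generic condition.* Given distinct points $a_1,\dots,a_k$, let $D_r$ be the number of partial derivatives of order at most $r$ of the components of $f$ at these points. We require that, for all $k$, $r$ and all such points, these derivatives and the coordinates of the points generate a field of transcendence degree at least $D_r$ over $\mathbb Q$.

Failure means that the resulting point of $\mathbb R^{k\ell+D_r}$ lies on an algebraic set $V$, defined over $\mathbb Q$, of codimension greater than $k\ell$. Avoiding $V$ over a compact set of distinct $k$-tuples is an open condition on $f$.

It is also dense. For polynomial maps $P$ of sufficiently high bounded degree, the map
$$(a_1,\dots,a_k,P)\longmapsto\bigl(a_j,\ j^r(f+P)(a_j)\bigr)_{j\le k}$$
is a submersion, by Hermite interpolation. The preimage of $V$ thus projects to a null set of polynomials $P$. Countably many choices of $V$ and of compact sets suffice, so the condition is residual. Fix $f$ satisfying it.

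Let $F_0\subset\mathbb R$ be a finitely generated field containing the coordinates of the $a_j$. Let $F_r'$ be obtained from it by adjoining the derivatives of order at most $r$. The integers $D_r-\operatorname{trdeg}(F_r'/F_0)$ are nondecreasing and bounded by $\operatorname{trdeg}(F_0/\mathbb Q)$, so they are eventually constant. Thus:

($*$) For large $r$, the derivatives of $f$ of order greater than $r$ at the $a_j$ are algebraically independent over $F_r'$.

*The class of germs.* Let $\mathscr A$ be generated, under the four operations, by all germs of polynomials and of the $f_i$. The condition on representatives follows by induction. For a difference quotient, note that off the hyperplane it is an ordinary quotient, and that $1/t$ is an implicit function.

Let $u\in\mathscr A$ be a germ at $b$. It is given by a finite expression involving germs of $f$ at distinct points $a_1,\dots,a_k$. Let $F_0$ contain all polynomial coefficients and all coordinates of base points in this expression. Let $\mathscr J_r$ be the affine space of smooth maps with the same $r$-jets as $f$ at the $a_j$.

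We claim that for large $r$ the same expression defines a germ $u_g$ at $b$ for every $g\in\mathscr J_r$, with two properties.

1. Each Taylor coefficient of $u_g$ is a polynomial over $F_r'$ in the derivatives of $g$ of order greater than $r$ at the $a_j$.
2. For $g$ near $f$ in $\mathscr J_r$, the germ has a representative on a fixed ball about $b$. It depends continuously on $g$ in the $C^\infty$ topology, and is analytic if $g$ is polynomial.

We argue by induction on the expression. Both properties hold for the generators and persist when $r$ increases. They are preserved by differentiation, and by difference quotients, which are integrals of a partial derivative along segments.

Before a composition or an implicit function, increase $r$ until the values and gradients of the inputs at their base points no longer depend on $g$. This is possible by property 1, and these numbers then lie in $F_r'$. The operation is now defined for every $g\in\mathscr J_r$. The new coefficients are polynomials over $\mathbb Q$ in the old ones and, for an implicit function, in the base point and the inverse of one fixed nonzero derivative. This gives property 1. Property 2 follows after shrinking the ball and the neighborhood, using the implicit function theorem in the second case.

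Suppose now that $u$ has zero Taylor series, and take $r$ large enough for ($*$). All the polynomials in property 1 must be zero. Hence $u_g$ vanishes on the fixed ball for every polynomial $g\in\mathscr J_r$ near $f$. Polynomials are dense in $\mathscr J_r$, by approximation followed by a Hermite correction. By continuity $u=0$, and the quoted theorem applies. □

### 4.2 From a residual set to an open set

The structure in Proposition 11 depends on $f$, and the proposition says nothing about nearby functions. Lemma 3 lets us overcome this: having a monotone cover with $N$ sets is a closed condition.

*Proof of Theorem 10* Given $g$ and a monotone cover $A_1,\dots,A_N$, put
$$\Phi(x,y)=\min\sum_{k=1}^N\Bigl[\operatorname{dist}(z_{k-1},A_{j_k})+\operatorname{dist}(z_k,A_{j_k})+\sum_{i=1}^m\bigl(g_i(z_{k-1})-g_i(z_k)\bigr)_+\Bigr].$$
The minimum is over all indices $j_1,\dots,j_N$ and all points $z_0,\dots,z_N\in W$ with $z_0=x$ and $z_N=y$. Put also
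$$\Psi(x)=\min_{y\in W}\Bigl[\Phi(x,y)+\max_{z\in W}\min_i\bigl(g_i(z)-g_i(y)\bigr)\Bigr].$$
Both functions are continuous and nonnegative. By Proposition 2 their zero sets are $R_g$ and $B_g$. They vary continuously in the uniform norm when $g$ varies uniformly and the $A_j$ vary in the Hausdorff distance.

Let $K$ be a finite simplicial complex in its standard realization, $L$ a nonempty subcomplex, and $C$ a positive integer. Say that a function $\Theta\ge0$ on a compact set $Q$ has *type* $(K,L,C)$ if there is a homeomorphism $h:|K|\to Q$ such that $h$ and $h^{-1}$ are Hölder with constant $C$ and exponent $1/C$, and
$$\Theta=0\ \text{ on }h(|L|),\qquad \operatorname{dist}(\cdot,h(|L|))\le C\,\Theta^{1/C}.\tag{3}$$
In this case $h(|L|)$ is exactly the zero set of $\Theta$.

Let $\mathscr K=\mathscr K(N,C,K,L,K',L')$ consist of the $g\in C^\infty(W,\mathbb R^m)$ that have a monotone cover with $N$ sets for which $\Phi$ has type $(K,L,C)$ and $\Psi$ has type $(K',L',C)$. There are countably many such classes.

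*Each class is closed.* Let $g^k\to g$ with $g^k\in\mathscr K$. Pass to a subsequence along which the $N$ sets converge in the Hausdorff distance. Their limits cover $W$, and by Lemma 3 they form a monotone cover for $g$. The functions $\Phi^k,\Psi^k$ converge uniformly to the corresponding $\Phi,\Psi$.

By the Arzelà–Ascoli theorem we may also assume that the homeomorphisms and their inverses converge uniformly. The limits are mutually inverse and satisfy the same Hölder bounds, and (3) passes to the limit. Thus $g\in\mathscr K$.

*Their interiors have dense union.* If $g$ is definable in a polynomially bounded structure, Theorem 4 supplies a definable cover, so $\Phi$ and $\Psi$ are definable. Triangulation and the inequalities of Section 2.3 then place $g$ in some $\mathscr K$.

By Proposition 11, the preimages of the classes in $C^\infty(\mathbb R^\ell,\mathbb R^m)$ are countably many closed sets whose union contains a residual set. Their boundaries are nowhere dense, so by Baire's theorem their interiors have dense union. Restriction to $W$ is continuous, open and surjective. Therefore
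$$\mathscr G=\bigcup\operatorname{int}\mathscr K$$
is open and dense.

*The conclusions.* For $f\in\operatorname{int}\mathscr K$ take $\mathscr U=\operatorname{int}\mathscr K$. Statements (a) and (b) hold by definition.

If (c) failed for some $\varepsilon$, it would fail along a sequence $g^k\to f$ in $\mathscr K$. Extract a subsequence as above, with $h^k\to h$. Then $h(|L|)=R_f$ and $h^k(|L|)=R_{g^k}$. The homeomorphisms $h^k\circ h^{-1}$ carry $R_f$ onto $R_{g^k}$ and tend uniformly to the identity. The same argument applies to the basins, a contradiction.

For (d), take an improving sequence from $x$ to $y$ with steps of size at most $\delta$. Put $z_0=x$ and choose $A_{j_1}\ni z_0$. If $y\in A_{j_1}$, put $z_1=y$ and stop. Otherwise let $z_1$ be the term following the last term in $A_{j_1}$, choose $A_{j_2}\ni z_1$, and repeat. The indices are distinct, and each link contributes at most $\delta$ to the sum defining $\Phi$. Hence $\Phi\le N\delta$ on $R_g^\delta$. Now use (3) and $R_g\subset R_g^\delta$. □

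## 5 An algorithm with boundedly many global steps

Call $x$ a *trap* if no point accessible from $x$ dominates it. Traps are the points at which an exhaustive local search has nothing left to gain. The following scheme is an idealized multiobjective form of the tunneling method [9].

> **Algorithm 1** *Local search with escapes*
>
> Choose any $x\in W$.
>
> **repeat**
>
> 1. *Local phase.* Replace $x$ by any trap accessible from $x$.
> 2. *Global phase.* If some point of $W$ dominates $x$, replace $x$ by any such point. Otherwise return $x$.

### 5.1 Algorithm discussion

We treat the global phase as an oracle, which may return an arbitrarily small improvement. Since traps usually form continua, compactness alone does not force termination.

**PROPOSITION 12** *Suppose that $f$ has a monotone cover with $N$ sets. Then a trap is accessible from every point, and no trap is dominated by a point of a set of the cover containing it. For all choices made, Algorithm 1 returns a global Pareto optimum after at most $N$ global phases.*

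*Proof* By Proposition 2, the points accessible from $x$ form a compact set. A maximizer of $\sum_i f_i$ on this set is a trap.

If $y$ dominates $x$ and both lie in $A_j$, the monotone path from $x$ to $y$ is improving, so $x$ is not a trap. Each trap visited by the algorithm dominates all earlier ones. No two of them lie in a common $A_j$, so there are at most $N$. □

This applies to every continuous tame problem on a compact domain. It also applies to every $f\in\mathscr G$, with a bound that persists under small smooth perturbations.

## 6 Conclusions

The necessity of global information established in [10,17] has a finite counterpart. For continuous tame problems on compact domains, and for an open and dense set of smooth problems on compact semialgebraic domains, dominance and accessibility coincide on each of finitely many sets covering the domain. These sets and the objective values determine the whole accessibility relation.

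Three questions remain. Our proof gives no useful estimate of $N$, for example in terms of the degrees of polynomial objectives. It does not show that the connecting paths can be kept inside the sets of the cover, which would bring the result closer to the monotone cell decompositions sought in [2]. Finally, the homeomorphism of $W\times W$ in Theorem 10 is not asserted to have the form $h\times h$, so the theorem does not classify problems up to an order-preserving change of variables.
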